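# Short proofs of the Lipschitz and smoothness criteria for quasi-concave and singular normal distribution functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Henrion and Römisch proved that a singular normal distribution function is infinitely differentiable wherever an associated system of linear inequalities is nondegenerate. They also proved that a quasi-concave distribution has a Lipschitz continuous distribution function exactly when none of its one-dimensional marginals is a point mass. This note gives short, self-contained proofs of both theorems. The first follows from splitting the unit step function into two parts, with no inclusion-exclusion formula, stability analysis or induction. The second follows from counting disjoint intervals, without Borell's characterization of quasi-concave measures.

**Keywords** Singular normal distributions · Quasi-concave measures · Smoothness · Lipschitz continuity · Probabilistic constraints

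## 1 Introduction

Let $\xi$ be an $s$-dimensional normal random vector with positive definite covariance matrix, let $A$ be an $(m,s)$-matrix and let $b\in\mathbb R^m$. The distribution of

$$\eta=A\xi+b$$

is again normal, and it is called singular if $\operatorname{rank}A<m$. Its distribution function

$$\Phi_\eta(x)=P(A\xi\le x-b)$$

is the probability of a polyhedron whose bounding hyperplanes move with $x$. In stochastic optimization, the singular case occurs whenever a probabilistic constraint $P(A\xi\le Bx)\ge p$ involves more inequalities than random variables. This is typical of network design under random demand (see Prékopa 1995).

Such functions need not be smooth. For instance, let $\xi$ be a scalar standard normal variable with distribution function $\Phi$, and let $b=0$. The matrices $A=(1,0)^T$, $(1,1)^T$ and $(1,-1)^T$ yield

$$\Phi(x_1)\mathbf 1_{[0,\infty)}(x_2),\qquad \Phi(\min\{x_1,x_2\}),\qquad \max\{0,\Phi(x_1)+\Phi(x_2)-1\}.\tag{1}$$

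The first function has a jump and the other two have kinks. Starting from these examples, Henrion and Römisch (2010) established two main results. Their Theorem 2.1 characterizes Lipschitz continuity within the class of quasi-concave distributions. Their Theorem 3.2 asserts that $\Phi_\eta$ is smooth at $\bar x$ if the system $Az\le\bar x-b$ is nondegenerate.

Sections 2 and 3 prove these two theorems under their original assumptions, using only linear algebra, calculus and basic measure theory. The references serve for attribution and comparison, and no proof depends on them.

## 2 Lipschitz continuity in the quasi-concave case

We write $F_\mu(x)=\mu(\{z\mid z\le x\})$ for the distribution function of a Borel probability measure $\mu$ on $\mathbb R^s$.

**Definition 2.1** The measure $\mu$ is *quasi-concave* if

$$\mu((1-\lambda)B_0+\lambda B_1)\ge\min\{\mu(B_0),\mu(B_1)\}$$

for all $\lambda\in[0,1]$ and all convex Borel sets $B_0,B_1$ for which the set on the left is Borel. A *canonical hyperplane* is a set $\{z\in\mathbb R^s\mid z_i=t\}$ with $i\in\{1,\dots,s\}$ and $t\in\mathbb R$.

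All normal distributions, including the singular ones, are quasi-concave (see Prékopa 1995).

The difficulty of the Lipschitz criterion lies in dimension one. There, Henrion and Römisch invoke Theorem 3.2 of Borell (1975), by which a quasi-concave measure other than a point mass has a density $f$ with $1/f$ convex. They then show that $f$ is bounded. For other bounds on such densities, see Marsiglietti and Pandey (2021, Sect. 2.3). The following argument needs no density and uses Definition 2.1 only for intervals.

**Proposition 2.1** *Let $\nu$ be a quasi-concave probability measure on $\mathbb R$ which is not a point mass. Then there is a constant $L$ such that $\nu([a,a+h])\le Lh$ for all $a\in\mathbb R$ and $h>0$.*

*Proof* The support of $\nu$ contains two points, and after an affine change of variable we may take them to be $\pm5/2$. Fix $N\in\mathbb N$ such that both $[-3,-2]$ and $[2,3]$ have measure at least $1/N$.

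Let $J_0=[a,a+h]$ have positive measure. Reflecting $\nu$ and $J_0$ at the origin if necessary, we may assume that $a\le0$. Put $n=\lceil1/\nu(J_0)\rceil$, so that $1/n\le\nu(J_0)\le2/n$. Cutting $[2,3]$ into $n$ equal parts, we find an interval $J_1=[c,c+1/n]$ with $c\ge2$ and $\nu(J_1)\ge1/(nN)$. By quasi-concavity, all the intervals

$$J_\lambda=(1-\lambda)J_0+\lambda J_1,\qquad\lambda\in[0,1],$$

have measure at least $1/(nN)$. Hence at most $nN$ of them can be pairwise disjoint.

The left endpoint of $J_\lambda$ is $a+\lambda(c-a)$, and for $nh\le\lambda\le1$ its length is

$$(1-\lambda)h+\lambda/n<2\lambda/n.$$

Multiplying $\lambda$ by $1+1/n$ moves the left endpoint to the right by $(c-a)\lambda/n\ge2\lambda/n$, which exceeds this length. Thus the parameters

$$\lambda_j=nh(1+1/n)^j,\qquad j=0,\dots,nN,$$

would give $nN+1$ disjoint intervals if they all belonged to $[0,1]$. It follows that $1<\lambda_{nN}\le nhe^N$, and so

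$$\nu(J_0)\le2/n<2e^Nh.\qquad\square$$

The geometric progression above is a counterpart of the dyadic decomposition by which Henrion and Römisch (2010, Proposition 2.3) bound the density. Because it is applied to the measure itself, it gives absolute continuity and the bound in one step.

The passage to several variables is the same as in their paper, and the estimate by marginals goes back to Römisch and Schultz (1993). We include it for completeness.

**Theorem 2.1** (Henrion and Römisch) *For a quasi-concave probability measure $\mu$ on $\mathbb R^s$, the following are equivalent:*

(i) *no canonical hyperplane contains the support of $\mu$;*

(ii) *$F_\mu$ is Lipschitz continuous on $\mathbb R^s$;*

(iii) *$F_\mu$ is continuous on $\mathbb R^s$.*

*Proof* Assume (i). Then no marginal $\mu_i$ of $\mu$ is a point mass. Each $\mu_i$ is quasi-concave, as one sees by applying Definition 2.1 to sets $\{z\mid z_i\in J\}$ with $J$ an interval. Let $L_i$ be the constant given by Proposition 2.1 for $\mu_i$. If $z$ satisfies exactly one of the relations $z\le x$ and $z\le y$, then $\min\{x_i,y_i\}<z_i\le\max\{x_i,y_i\}$ for some $i$. Therefore

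$$|F_\mu(x)-F_\mu(y)|\le\sum_{i=1}^sL_i|x_i-y_i|,$$

which is (ii). Clearly, (ii) implies (iii).

If (i) fails, then $\mu(\{z\mid z_i=t\})=1$ for some $i$ and $t$. In this case $F_\mu(x)=0$ whenever $x_i<t$, whereas $F_\mu(x)>0$ if $x_i=t$ and the other components of $x$ are large. So (iii) fails. □

For a random vector with distribution $\mu$, condition (i) says that no component has zero variance. The theorem therefore also covers Corollary 2.1 and Theorem 2.2 of Henrion and Römisch (2010).

## 3 Smoothness of singular normal distribution functions

Let $a_1,\dots,a_m$ be the rows of $A$. For $I\subseteq\{1,\dots,m\}$, the symbols $A^I$ and $x^I$ denote the rows of $A$ and the components of $x$ with indices in $I$. We call $I$ *independent* if $\operatorname{rank}A^I=\#I$, and *dependent* otherwise. The empty set is independent. All distances refer to the maximum norm $\|\cdot\|$.

**Definition 3.1** The system $(A,x)$ is *nondegenerate* if, for every $z$ with $Az\le x$, the set $\{i\mid\langle a_i,z\rangle=x_i\}$ is independent.

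This is the condition used by Henrion and Römisch. It allows the polyhedron $\{z\mid Az\le x\}$ to be empty or unbounded, and it allows redundant inequalities and zero rows.

Their proof of smoothness first shows that the family of active index sets is stable under perturbations of $x$, using a decomposition theorem from parametric optimization. It then applies the inclusion-exclusion formula of Naiman and Wynn (1997). Koyama (2013) also works with inclusion-exclusion, and obtains analyticity under a more restrictive condition of general position. For bounded simple polytopes, smoothness with an arbitrary smooth integrand can be found in Karshon et al. (2005, Proposition 6.2).

A second approach is by conditioning. The gradient formula of Henrion and Möller (2012) reduces the partial derivatives of $\Phi_\eta$ to probabilities of the same type in lower dimension. Mulgund (2026, Lemma 3.1) gives a short direct proof of such a formula and applies it twice to obtain second derivatives. To reach all orders in this way, one has to compute the conditional distributions, check that the reduced systems are nondegenerate, deal with rows that vanish in the reduction, and argue by induction.

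The proof below needs none of these steps and treats all orders at once. Its only geometric ingredient is a textbook fact, which we recall together with Carathéodory's argument for it.

**Proposition 3.1** *A convex cone generated by finitely many vectors of $\mathbb R^m$ is closed.*

*Proof* Write a point of the cone as a positive combination of as few generators as possible. These are linearly independent, since otherwise subtracting a suitable multiple of a linear relation would remove one of them. The cone is thus a finite union of images of closed orthants under injective linear maps. □

**Theorem 3.1** (Henrion and Römisch) *Let $\xi$ be an $s$-dimensional normal random vector with positive definite covariance matrix, and let $\eta=A\xi+b$ for an $(m,s)$-matrix $A$ and $b\in\mathbb R^m$. If the system $(A,\bar x-b)$ is nondegenerate, then $\Phi_\eta$ is infinitely differentiable in a neighborhood of $\bar x$.*

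*Proof* We may assume that $b=0$. For each $I$, the cone

$$C_I=\{Az+u\mid z\in\mathbb R^s,\ u\ge0,\ u^I=0\}$$

is generated by the columns of $A$, their negatives and the unit vectors $e_i$ with $i\notin I$. Hence it is closed. Nondegeneracy says precisely that $\bar x\notin C_I$ for all dependent $I$. So there is an $\varepsilon>0$ such that, with $U=\{x\mid\|x-\bar x\|<\varepsilon\}$,

$$\operatorname{dist}(x,C_I)>\varepsilon\qquad\text{for all }x\in U\text{ and all dependent }I.\tag{2}$$

Choose a smooth function $g:\mathbb R\to[0,1]$ which equals $0$ on $(-\infty,0]$ and $1$ on $[\varepsilon,\infty)$, and write

$$\mathbf 1_{[0,\infty)}=k+g.$$

Then $0\le k\le1$, and $k$ vanishes outside $[0,\varepsilon]$. Multiplying out $\prod_i(k(u_i)+g(u_i))$, we see that the indicator function of $\{u\in\mathbb R^m\mid u\ge0\}$ is the sum of the functions

$$w_I(u)=\prod_{i\in I}k(u_i)\prod_{i\notin I}g(u_i),\qquad I\subseteq\{1,\dots,m\}.$$

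With $f$ denoting the density of $\xi$, this gives

$$\Phi_\eta(x)=\sum_IT_I(x),\qquad T_I(x)=\int_{\mathbb R^s}w_I(x-Az)f(z)\,dz.\tag{3}$$

*If $I$ is dependent, then $T_I$ vanishes on $U$.* Indeed, suppose that $w_I(u)\ne0$ for $u=x-Az$. Then $u\ge0$, and $u_i\le\varepsilon$ for $i\in I$. Replacing these components of $u$ by zero moves $x=Az+u$ by at most $\varepsilon$ to a point of $C_I$. By (2), $x\notin U$.

*If $I$ is independent, then $T_I$ is smooth on $U$.* Indeed, $A^I$ is surjective, so there is an $(s,m)$-matrix $R$ with $A^IRx=x^I$ for all $x$ (take $R=0$ if $I=\emptyset$). The translation $z=y+Rx$ yields

$$T_I(x)=\int_{\mathbb R^s}\ \prod_{i\in I}k(-\langle a_i,y\rangle)\prod_{i\notin I}g(x_i-\langle a_i,y+Rx\rangle)\,f(y+Rx)\,dy.\tag{4}$$

The discontinuous factors no longer depend on $x$. Every derivative of $g$ is bounded, and every derivative of $f$ is a polynomial times $f$. Hence each $x$-derivative of the integrand, of any order, is bounded by a constant times $e^{-\|y\|}$, uniformly for $x\in U$. We may therefore differentiate under the integral sign arbitrarily often.

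Thus every term in (3) is smooth on $U$. □

Cutoff functions are a standard tool. So is moving a parameter from the domain of integration into the integrand, which for probability functions is known as the transformation method (see Marti 1996). The obstacle in the singular case is that no single translation can follow all $m$ inequalities. The splitting (3) removes it, because the jumps in each surviving term belong to linearly independent rows.

Normality was used only to justify differentiation in (4). The same proof therefore applies to every smooth density which, together with all its derivatives, decays faster than any power of $\|z\|$. On the other hand, (3) is not meant for computation. For that purpose, the formulas of Henrion and Römisch (2010) and Henrion and Möller (2012) remain preferable.

This completes the proofs of the two theorems. We add two complements, the first of which shows that the cones $C_I$ describe the singularities exactly.

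**Proposition 3.2** *Let $\xi$ and $\eta$ be as in Theorem 3.1. If the system $(A,\bar x-b)$ fails to be nondegenerate, then $\Phi_\eta$ is not of class $C^m$ in any neighborhood of $\bar x$.*

*Proof* Again let $b=0$. There are a dependent set $I$ and a point $\bar z$ with $A\bar z\le\bar x$ and $A^I\bar z=\bar x^I$. Suppose that $\Phi_\eta$ is of class $C^m$ on $\{x\mid\|x-\bar x\|<2\delta\}$ for some $\delta>0$. Define a finite measure on $\mathbb R^{\#I}$ by

$$\nu(B)=P\big(A^I\xi\in B,\ \langle a_i,\xi\rangle\le\bar x_i+\delta\text{ for all }i\notin I\big),$$

and let $Q=\{y\mid\|y-\bar x^I\|<\delta\}$. The event defining $\nu(Q)$ occurs whenever $\xi$ is close enough to $\bar z$, so $\nu(Q)>0$.

The distribution function of $\nu$ arises from $\Phi_\eta$ by fixing $x_i=\bar x_i+\delta$ for $i\notin I$, and so it is of class $C^m$ on $Q$. Differentiating it once in each variable gives a density of $\nu$ on $Q$. But $\nu$ is concentrated on the range of $A^I$, which is a Lebesgue null set because $I$ is dependent. Hence $\nu(Q)=0$, a contradiction. □

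Consequently, the largest open set on which $\Phi_\eta$ is smooth is the complement of

$$b+\bigcup_{I\text{ dependent}}C_I.$$

In the three examples (1), this union is the line $x_2=0$, $x_1=x_2$ and $x_1=-x_2$, respectively.

The second complement concerns a variable matrix, a case raised at the end of Henrion and Römisch (2010). Let $\xi$ be as in Theorem 3.1 and let $(\bar A,\bar x)$ be nondegenerate. Then

$$\psi(A,x)=P(A\xi\le x)$$

is Fréchet differentiable at the point $(\bar A,\bar x)$. To see this, fix $\varepsilon$, $U$, $g$ and the meaning of independence according to $(\bar A,\bar x)$, and regard the terms in (3) as functions of $(A,x)$.

For nonempty independent $I$, take $Rx=(A^I)^T\big(A^I(A^I)^T\big)^{-1}x^I$, which is smooth in $A$ near $\bar A$. For $I=\emptyset$, keep $R=0$. Differentiating (4) with respect to $A$ only adds factors of polynomial growth in $y$, so these terms are jointly smooth near $(\bar A,\bar x)$.

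For dependent $I$, write $x-Az=x'-\bar Az$ with $x'=x-(A-\bar A)z$. The integrand of $T_I$ vanishes whenever $x'\in U$. For $\|x-\bar x\|<\varepsilon/2$, Chebyshev's inequality therefore gives

$$0\le T_I(A,x)\le P\big(\|(A-\bar A)\xi\|\ge\varepsilon/2\big)=O(\|A-\bar A\|^2).$$

These terms thus have derivative zero at $(\bar A,\bar x)$, which proves the claim. We make no assertion about smoothness of $\psi$ in a whole neighborhood of that point. For this, under a more restrictive assumption, see Koyama (2013).
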